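# Heterogeneous Multiplayer Bandits Have the Centralized Minimax Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ players who share $K\ge M$ arms, have player-dependent mean rewards, and interact only through observed collisions. Boursier, Kaufmann, Mehrabian and Perchet proved the worst-case regret bound $O(M^{3/2}\sqrt{KT\ln T})$ for this problem, and Shi, Xiong, Shen and Yang improved it to $O(M\sqrt{KT\ln T})$. Both analyses also have communication terms of order at least $M^2K$. We give an algorithm whose regret is at most a universal constant times $M\sqrt{KT}$ for all $M$, $K$ and $T$, with no logarithmic factor and no additive term. The players need to know neither $M$ nor $T$. The minimax regret is therefore $\Theta(M\min\{T,\sqrt{KT}\})$, the same as with a central controller.

## 1 Introduction

In a multiplayer bandit, several agents repeatedly choose among the same arms, and agents who choose the same arm earn nothing. The model comes from wireless networks, where devices share channels without a coordinator. In the *heterogeneous* variant, the quality of an arm depends on who pulls it. The players must then learn a good assignment of players to arms, although each of them can sample only one row of the matrix of means.

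Boursier et al. (2020) gave the first sublinear worst-case bound for this variant. Their algorithm and its successor BEACON (Shi et al., 2021) use deliberate collisions to send all estimates to a leader. The cost of doing so is negligible when $M$ and $K$ are fixed and $T$ grows, but not otherwise. A leader who receives one bit per round needs about $MK$ rounds to read the matrix once, whereas a lone player starts to profit from learning after about $K$ rounds.

We show that this delay can be avoided. For any number of players, $O(K/\varepsilon^2)$ rounds suffice to bring the average regret per player and per round below $\varepsilon$. Up to a constant, this is the time one player needs to solve her own bandit problem.

**Outline.** Section 2 gives the model and the main theorem, and Section 3 discusses earlier work. Section 4 presents the algorithm and Section 5 bounds its regret. The appendices contain the subroutines and the remaining proofs.

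## 2 Model and Contributions

There are $K\ge2$ arms and $M\le K$ players. An *edge* is a pair $e=(m,k)\in[M]\times[K]$, and player $m$ is its *owner*. The reward matrices $Y_1,Y_2,\ldots\in[0,1]^{M\times K}$ are i.i.d. with mean $\mu=(\mu_e)$. Entries of the same matrix may be arbitrarily dependent.

In round $t$ every player pulls an arm. If $m$ is alone on arm $k$, she receives $Y_t(m,k)$. Otherwise she suffers a *collision* and receives zero. She observes only her own reward and whether she collided. The players know $K$, number the arms in the same way, start together, and have private randomness.

A *matching* is an injection $\pi:[M]\to[K]$, viewed also as a set of edges, and its utility is $U(\pi)=\sum_{e\in\pi}\mu_e$. Fix a matching $\pi^\star$ of maximum utility $U^\star$, and let $\Delta(\pi)=U^\star-U(\pi)$. The regret of a round is $U^\star$ minus the sum of the means of the edges pulled without collision, so it lies in $[0,M]$. We write $R_T$ for the expected total regret of the first $T$ rounds. The symbol $\lg$ denotes the base-2 logarithm, and all hidden constants in our bounds are universal.

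**Contributions.** Our algorithm, M-Plan-Play, has the following guarantee.

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $K\ge2$, $M\le K$ and $T\ge1$.*

*(a) On every instance, M-Plan-Play satisfies*
$$R_T\le C\,M\min\{T,\sqrt{KT}\}.$$
*Its only input is $K$, and its running time is polynomial in $K$ and $T$.*

*(b) Every algorithm, even a centralized one that knows $M$ and $T$, has $R_T\ge\frac1{128}M\min\{T,\sqrt{KT}\}$ on some instance with independent Bernoulli rewards.*

Part (a) is the new result, while part (b) follows from a standard argument. Part (a) improves the leading term in Theorem 1(c) of Boursier et al. (2020) by a factor $\sqrt{M\ln T}$, and that of BEACON by a factor $\sqrt{\ln T}$. It also removes their additive terms.

The main difficulty lies at short horizons. When $M=K$ and $T$ is a large constant times $K$, collisions carry only a constant number of bits per edge. No player can then collect the matrix. Nobody can be sent a schedule as a list of $K$ arms, since each name takes $\lg K$ bits. Confidence intervals valid for all arms at once are too wide by a factor $\sqrt{\ln K}$. We handle these obstacles by solving the assignment problem on a matrix split into blocks, building the schedule by local message passing, and verifying only the estimates that the solution may need.

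Theorem 1 concerns the worst case. We do not improve the gap-dependent parts (a) and (b) of the theorem of Boursier et al. The constant $C$ is very large, and the algorithm is not meant for practical use.

## 3 Related Work

**Centralized Variant.** With a controller, the problem is a combinatorial semi-bandit on $MK$ edges. CUCB has regret $O(M\sqrt{KT\ln T})$ (Kveton et al., 2015), and mirror descent attains $O(M\sqrt{KT})$ (Audibert et al., 2014). Our indices follow MOSS (Audibert and Bubeck, 2009), which saves the logarithm by requiring optimism only in expectation. Ye et al. (2025) extend MOSS to semi-bandits with a cardinality constraint. These methods pool all observations after every round.

**Homogeneous Variant.** Three of our tools come from the case where all players have the same means. Musical chairs is due to Rosenski et al. (2016). Signaling by collisions and sequential hopping are due to Boursier and Perchet (2019). Repeating the initialization until its success is verified follows Wang et al. (2020). See Boursier and Perchet (2024) for a survey.

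**The Fully Distributed Heterogeneous Setting.** Kalathil et al. (2014) ran an auction using explicit messages. Bistritz and Leshem (2018) introduced the model without messages. The explicit minimax bound of Boursier et al. (2020) includes a term of order $M^3K\lg K\sqrt{\ln(KT)}$. The closest work is Shi et al. (2021). Their Theorem 2 states the bound $O(M\sqrt{KT\ln T})$, and their Theorem 1 bounds the communication regret by $\widetilde O(M^2K\ln T)$. That term exceeds the trivial bound $MT$ when $T\le MK$. We borrow from Boursier et al. the idea of communicating while seated on a good matching. As in BEACON, we update an estimate when its sample size doubles.

**Optimization and Rounding.** Our solver is a monotone form of matrix scaling (Sinkhorn and Knopp, 1967), close to the auction of Bertsekas (1988). It uses the usual block layout of parallel linear algebra. The fact that a solution of a random sample of constraints violates few others goes back to Clarkson (1995), and Lattanzi et al. (2011) used such sampling for matchings. Our schedules come from Euler partitions (Gabow, 1976), made local as in distributed degree splitting (Ghaffari et al., 2017).

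**Lower Bounds.** The order $M\sqrt{KT}$ is the centralized benchmark used by Shi et al. (2021). Appendix E proves it for all $M$, $K$ and $T$ by the method of Auer et al. (2002).

## 4 The M-Plan-Play Algorithm

The algorithm runs in phases indexed by $n=n_0,8n_0,64n_0,\ldots$, where $n_0$ is a sufficiently large universal power of $8$. Let $\bar K$ be the least power of two with $\bar K\ge K$. In phase $n$, let $A$ be the least power of two with $A\ge\lg^2n$, and put
$$\varepsilon=1/n,\qquad s=n^{4/3},\qquad \tau=\bar Kn^2/A,\qquad L=\tau/s .$$
The phase has $A$ *batches*. Each batch includes $\tau$ rounds of play, divided into $L$ *slots* of $s$ rounds. Note that $L$ is a power of two and $L\ge K$.

> **Algorithm 1: M-Plan-Play**
>
> 1. Run Init.
> 2. For $n=n_0,8n_0,64n_0,\ldots$:
>    - *Rotation.* For $t=1,\ldots,Kn$, the player of rank $i$ pulls arm $i+t$ modulo $K$.
>    - *Batches.* Repeat $A$ times: Plan, Schedule, Play, Move.

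**Initialization.** Each player keeps a *home* arm. The homes are distinct, and everyone knows the set of homes. This determines $M$, and the order of the homes gives the players ranks $1,\ldots,M$, which serve as their addresses. The next lemma is proved in Appendix A.

**Lemma 2.** *Init establishes homes. It ends in the same round for all players, and its expected length is $O(K)$. Once homes exist, any partial matching in which each player knows her own part can be extended to new homes in $3K$ rounds.*

**Communication Phases.** In a *communication round* everyone pulls her home, except for players who *knock*, that is, pull another player's home. A knock conveys the bit 1 and its absence conveys 0. If the homes form the matching $\pi$, the regret of the round is at most $\Delta(\pi)$ plus twice the number of knocks.

We use two kinds of transmission.

- Suppose all players know the sender and receiver of each bit in a list, and each player is involved in at most $d$ bits. A greedy edge coloring, computed identically by everyone, delivers the list in $2d$ rounds.
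- Along a binary tree, a $b$-bit message can be broadcast in $O((b+\lg M)\lg M)$ rounds. Sums and prefix sums of one $b$-bit number per player take the same time.

A procedure is *cheap* if it uses $O(\tau)$ communication rounds, $O(\varepsilon M\tau)$ knocks in expectation, and $O(\varepsilon\tau)$ other rounds. Its expected regret is then
$$O\big(\tau\,\mathbb E\Delta(\pi)+\varepsilon M\tau\big).\tag{1}$$
A step lasting $O(K\sqrt n\lg n)$ rounds is called *short*. Short steps are cheap, since $\varepsilon\tau\ge Kn/A$.

**Indices.** An owner *records* her collision-free samples from rotations and from scheduled pulls during Play. Whether a sample is recorded is decided independently of its value, so the recorded samples of an edge are i.i.d. Let $\hat\mu_{e,N}$ be the mean of the first $N$ of them.

At the start of a batch, let $N_e$ be the largest power of two that exceeds neither $n^3$ nor the number of recorded samples of $e$. Thus $n\le N_e\le n^3$. With $b_n(N)=n^{1/3}N^{-2/3}$, define
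$$h_e=\big\lceil\hat\mu_{e,N_e}+b_n(N_e)\big\rceil_\varepsilon,\qquad l_e=\Big\lfloor\big(\hat\mu_{e,N_e}-5\sqrt{\ln n/N_e}\big)^+\Big\rfloor_\varepsilon,\qquad q_e=\lceil 8N_e/s\rceil\,\mathbf 1\{N_e<n^3\}.$$
The subscript $\varepsilon$ means rounding to a multiple of $\varepsilon$. We have $h_e\in[0,2]$ and $q_e\le n^2$.

**Planning.** Plan decides how many *tokens* each edge receives, where a token asks for one slot. Up to $q_e$ *probe* tokens on $e$ are valued at the optimistic index $h_e$. Further *bulk* tokens are valued pessimistically.

The procedure computes a fractional matching $x=x^{\rm pr}+x^{\rm bk}$, that is, a nonnegative matrix whose row and column sums are at most one. It also computes a dual price $y_e$ for each edge. It then rounds $Lx$ to integer token counts $c_e^{\rm pr}$ and $c_e^{\rm bk}$. Write $|x|=\sum_ex_e$, and let $d_v$ be the number of tokens at a vertex $v$, meaning a player or an arm.

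**Lemma 3.** *Plan is cheap. Each owner learns her counts, which lie in a commonly known set of size $n^{O(1)}$. Moreover:*

*(i) $|x|\ge(1-4\varepsilon)M$. Also $Lx^{\rm pr}_e\le q_e$, with equality if $h_e>y_e$.*

*(ii) $\mathbb E\langle\mu,x\rangle\ge\mathbb E\big[\sum_{e\in\pi^\star}y_e-\sum_ex_e^{\rm pr}(h_e-\mu_e)\big]-O(\varepsilon M)$.*

*(iii) $\mathbb E\sum_{e\in\pi^\star}(l_e-y_e)^+=O(\varepsilon M)$.*

*(iv) Condition on the history up to the computation of $x$. Then $c^{\rm pr}_e$ and $c_e^{\rm bk}$ have means $Lx_e^{\rm pr}$ and $Lx_e^{\rm bk}$, and $c_e^{\rm pr}\le q_e$. For each endpoint $v$ of $e$,*
$$\mathbb E\big[(d_v/L-1)^+\,\big|\,c_e^{\rm pr},c_e^{\rm bk}\big]\le3\varepsilon.$$

Appendix B describes Plan and proves the lemma.

**Scheduling.** Schedule arranges the tokens into $L$ partial matchings. It is described and analyzed in Appendix C.

**Lemma 4.** *Schedule is cheap. It discards some tokens and gives each remaining token a slot in $[L]$, known to its owner. No two tokens in a slot share a player or an arm. Given the history and all counts, a token on $(m,k)$ is discarded with probability at most*
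$$O(\varepsilon)+(d_m/L-1)^++(d_k/L-1)^+.$$

**Playing and Moving.** Play goes through the $L$ slots. A player with a token in the current slot pulls its arm $s$ times. A player without one pulls an independent uniform arm in each round. Given the schedule, the pulls of a token are therefore collision-free independently, each with probability at least $(1-1/K)^{M-1}>1/3$.

In Move, the player of rank 1 broadcasts a uniformly random slot. Its partial matching is extended to new homes by Lemma 2. This is a short step.

## 5 Analysis of M-Plan-Play

Theorem 1(a) follows from a bound at the ends of phases.

**Theorem 5.** *The expected regret of M-Plan-Play up to the end of phase $\bar n$ is $O(MK\bar n)$.*

### 5.1 Proof of Theorem 5

Lemmas 3(iv) and 4 give the following fact.

> **(★)** Given the history up to the computation of $x$, and given the counts of its own edge, each token is discarded with probability $O(\varepsilon)$.

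Number the batches of all phases consecutively, and let $\tau_i$ be the value of $\tau$ in batch $i$. Define
$$r_i=U^\star-\frac1L\sum_{\text{kept tokens}}\mu_e,\qquad f_i=M-\frac1L\,\#\{\text{kept tokens}\},$$
where $e$ is the edge of the token. Both quantities are nonnegative. By (★) and Lemma 3(i),
$$\mathbb Ef_i=O(\varepsilon M),\qquad \mathbb Er_i\le U^\star-\mathbb E\langle\mu,x\rangle+O(\varepsilon M).\tag{2}$$

In a round of Play, a player without a token spoils at most one scheduled pull. So Play has regret at most $\tau_i(r_i+f_i)$.

The homes chosen by Move have expected gap at most $\mathbb Er_i$, and $\tau_{i+1}\le64\tau_i$. Hence (1) charges the communication of each batch to the preceding batch. The first batch costs $O(MKn_0^2)=O(MK)$, and so does Init. In phase $n$, the rotation and all terms of order $\varepsilon M\tau$ add up to $O(MKn)$. The expected regret through phase $\bar n$ is therefore
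$$O\Big(MK\bar n+\sum_i\tau_i\,\mathbb Er_i\Big).\tag{3}$$

By (2) and Lemma 3(ii),
$$\mathbb Er_i\le\mathbb E\sum_ex^{\rm pr}_e(h_e-\mu_e)+\mathbb E\sum_{e\in\pi^\star}(\mu_e-y_e)+O(\varepsilon M),\tag{4}$$
where all quantities refer to batch $i$. Two lemmas, proved in Appendix D, bound the sums on the right. The first bounds the cost of optimism.

**Lemma 6.** *For every edge $e$, summing over the batches of phase $n$ gives $\mathbb E\sum_i\tau_i\,x^{\rm pr}_e(h_e-\mu_e)\le2\varepsilon\,\mathbb E\sum_i\tau_ix_e^{\rm pr}+O(n)$.*

The second shows that the prices cover the optimal matching on average over time.

**Lemma 7.** *Summing over all batches through phase $\bar n$ gives $\mathbb E\sum_i\tau_i\sum_{e\in\pi^\star}(\mu_e-y_e)\le O(MK\bar n)$.*

Since $|x|\le M$, the bounds of Lemma 6 add up to $O(MKn)$ in phase $n$. The values of $n$ grow geometrically, so (4) and Lemma 7 give $\sum_i\tau_i\mathbb Er_i=O(MK\bar n)$. Substituting in (3) proves the theorem. ∎

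### 5.2 Proof of Theorem 1(a), Minimax Regret Bound

For $T\le K$, use $R_T\le MT$. For $T>K$, let $\bar n$ be the first phase index with $K\bar n^2\ge T$. This phase lasts at least $T$ rounds, and the regret of every round is nonnegative. As $\bar n\le\max\{n_0,8\sqrt{T/K}\}$, Theorem 5 gives $R_T=O(M\sqrt{KT})$. All local computations in phase $n$ take time polynomial in $K$ and $n$. ∎

## 6 Conclusion

With observed collisions, decentralization changes the minimax regret of heterogeneous multiplayer bandits by at most a constant factor, uniformly in the number of players, the number of arms and the horizon. It would be interesting to obtain this uniform bound with a simple algorithm and a moderate constant, or to combine it with logarithmic gap-dependent regret.

## Appendix A. Description of the Initialization Procedure and Proof of Lemma 2

**Settling.** For $6K$ rounds, each unsettled player pulls a uniform arm and settles on it if there is no collision. Settled players stay on their arms. If $j$ players are unsettled, at least $j$ arms are free, so each of these players settles with probability at least $j/(3K)$. By Jensen's inequality, the expected number $a_t$ of unsettled players satisfies $a_{t+1}\le a_t-a_t^2/(3K)$. Hence $a_t\le3K/t$, and everyone is settled after $6K$ rounds with probability at least $1/2$.

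In the next $K$ rounds, the unsettled players pull arms $1,\ldots,K$ in order. A settled player sees a collision in this period exactly when someone is unsettled. All players thus know whether to repeat the $7K$ rounds. The expected number of attempts is at most two.

**Learning the set of homes.** For $t=1,\ldots,2K$, the player with home $k$ pulls arm $t-k$ if $k<t-k\le K$, and stays home otherwise. Players away from home are on distinct arms. If $k<k'$ are homes, then in round $k+k'$ the first player visits the second, who is at home. So the player with home $k$ collides in round $t$ exactly when $t-k$ is another player's home.

**Extending a partial matching.** Matched players settle on their arms. For $t=1,\ldots,K$, an unsettled player of old rank $i$ pulls arm $i+t$ modulo $K$, and settles at her first collision-free pull. Unsettled players never meet each other. If one of them remained at the end, some arm would have stayed free throughout, and she would have settled there. The players then learn the new set of homes as above. ∎

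## Appendix B. Description of Plan and Proof of Lemma 3

### B.1 The Solver

The solver receives, for each edge, $h_e$, $q_e$ and a *bulk value* $w_e\in[0,1]$ that is a multiple of $\varepsilon$. Each edge makes two *offers*. The probe offer has value $h_e$ and capacity $\min\{q_e/L,2\}$. The bulk offer has value $w_e$ and capacity $2$.

Write $\nu_a$, $\kappa_a$ and $x_a\in[0,\kappa_a]$ for the value, capacity and accepted amount of an offer $a$ on edge $e$. The two accepted amounts on $e$ are $x_e^{\rm pr}$ and $x_e^{\rm bk}$. The solver finds $x$ and prices $y_{(m,k)}=u_m+p_k$, with $p\ge0$, such that:

- **(S1)** $x$ is a fractional matching with $|x|\ge(1-4\varepsilon)M$.
- **(S2)** If $\nu_a>y_e$, then $x_a=\kappa_a$. If $x_a>0$, then $\nu_a\ge y_e-\varepsilon$.
- **(S3)** $\langle y,x\rangle\ge\sum_mu_m+\sum_kp_k-30\varepsilon M$.

No accepted amount equals $2$. So (S1) and (S2) imply Lemma 3(i), and also
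$$w_e\le y_e\quad\text{for all }e.\tag{5}$$

**The case $n\ge K^{0.6}$.** The player of rank 1 collects the inputs. She maximizes $\sum_a\nu_ax_a$ with row sums equal to one and column sums at most one. This is a minimum-cost flow problem, so she can choose $Lx_a$ integral. Complementary slackness gives (S1)–(S3). She returns the counts $Lx_a$ to the owners, which gives Lemma 3(iv). The counts are at most $L=n^{O(1)}$. The exchange takes $O(MK\lg n)$ communication rounds and knocks, and it is cheap because $M\le n^{5/3}$.

In the rest of B.1, assume $n<K^{0.6}$.

**Iteration.** Put $\gamma=\varepsilon/L$, $Q=\lceil2n\ln(2/\gamma)\rceil$ and $\delta=\varepsilon/Q$. The entries of $u$ and $p$ are nonnegative multiples of $\delta$, and they determine
$$x_a=\Big\lfloor\kappa_a(1+\varepsilon)^{-(y_e-\nu_a)^+/\delta}\Big\rfloor_\gamma .$$
Since $\kappa_a$ is a multiple of $\gamma$ and $(1+\varepsilon)^Q\ge2/\gamma$, property (S2) always holds.

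Rounding changes a row or column sum by at most $2K\gamma\le2\varepsilon$. Suppose a row or column has sum $\sigma$, and lowering its price by $j\delta$ would push that sum above one. Then $(1+\varepsilon)^j(\sigma+2\varepsilon)>1$, so
$$\sigma>1-(j+2)\varepsilon.\tag{6}$$

Start with $p^0=0$. For $i=1,2,\ldots$, let $u^i$ be the least vector for which all row sums at $(u^i,p^{i-1})$ are at most one. Then let $p^i$ be the least vector for which all column sums at $(u^i,p^i)$ are at most one. Stop as soon as $|x|\ge(1-4\varepsilon)M$ at $(u^i,p^i)$.

All entries of $u^i$ and $p^i$ are at most $3$. Both updates reverse order, so by induction $p^i$ is nondecreasing and $u^i$ is nonincreasing in $i$. In particular, $x$ is a fractional matching at $(u^i,p^i)$. By (6), every column with positive price has sum above $1-3\varepsilon$. There are therefore at most $2M$ such columns. On stopping,
$$\sum_mu_m+\sum_kp_k-\langle y,x\rangle\le3\cdot4\varepsilon M+3\cdot3\varepsilon\cdot2M,$$
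which is (S3).

Suppose iteration $i$ does not stop. Then some column has $p^i_k=0$, since otherwise $|x|\ge(1-3\varepsilon)K$. If $u_m^{i+1}$ were zero, the bulk offer on $(m,k)$ would have amount $2$. So $u^{i+1}_m>0$ for all $m$. By minimality of $u^{i+1}$ and (6), the sum $\sigma_m$ of row $m$ at $(u^i,p^i)$ satisfies
$$1-\sigma_m<Q(u^i_m-u_m^{i+1})+3\varepsilon .$$
The left sides add up to more than $4\varepsilon M$, so $\sum_mu_m$ decreases by at least $\varepsilon M/Q$. Hence there are at most $3nQ+1=O(n^2\lg K)$ iterations. With binary search, the whole run needs $O(n^2\lg^2K)$ evaluations of all row sums or all column sums. The sums have $O(\lg K)$ bits.

**Layout.** Let $B=\lceil K^{1/2}n^{1/4}\rceil\le K$ and $H=\min\{M,B\}$. Cut the matrix into blocks of height $H$ and width $\lceil B^2/H\rceil$, with smaller blocks at the boundary. The number of blocks is at most $\lceil MK/B^2\rceil$ if $M\le B$, and at most $4MK/B^2$ otherwise. In both cases it is at most $M$, so each block is given to a different player, its *holder*.

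The owners send $h_e,l_e,q_e,w_e$ to the holders. A block has at most $2B^2$ entries, so this takes $O(B^2\lg n)$ rounds and is short.

To evaluate row sums, the holders in each horizontal strip add their partial sums along a binary tree and send the totals back down. They then all make the same binary search step. Column sums are treated likewise if $M>B$, and need no communication if $M\le B$. The total $|x|$ is computed along a tree and broadcast to all players. An evaluation takes $O(B\lg^2K)$ rounds and $O(MK\lg K/B)$ knocks.

Plan will run the solver $R$ times, where $R=1$ if $n\ge K^{0.05}$ and $R\le n$ otherwise. In both cases $Rn^{3/4}\le K^{0.45}$. These runs use
$$O(Rn^2B\lg^4K)=O(Kn^2\cdot K^{-0.05}\lg^4K)\quad\text{rounds}$$
and
$$O(RMKn^2\lg^3K/B)=O(MKn\cdot K^{-0.05}\lg^3K)\quad\text{knocks}.$$
Since $A=O(\lg^2K)$, they are cheap.

**Token counts.** We have $L\ge n^2$, because $K>n^{5/3}$. After the last run, the holders round each $x^{\rm pr}_e$ to an adjacent multiple of $1/L$, and each $x_e^{\rm bk}$ to an adjacent multiple of $1/n^2$. The roundings are independent and unbiased. Multiplying by $L$ gives the counts. They have $O(n^2)$ possible values and are returned to the owners in a short step.

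The rounding error of an edge $e$ has size at most $2\varepsilon^2$ and variance at most $\varepsilon^2x_e$. The other edges at a vertex thus contribute variance at most $\varepsilon^2$. The conditional expectation in Lemma 3(iv) is therefore at most $2\varepsilon^2+\varepsilon$, which proves (iv).

### B.2 Choosing the Bulk Values

We will choose $w$ so that Lemma 3(iii) holds and
$$\mathbb P\big(w_e\le\mu_e+2\varepsilon\text{ for all }e\big)\ge1-O(\varepsilon).\tag{7}$$
This suffices for the lemma. Indeed, by (S2), (S3) and $p\ge0$,
$$\langle\mu,x\rangle\ge\sum_{e\in\pi^\star}y_e-31\varepsilon M-\sum_ex_e^{\rm pr}(h_e-\mu_e)-\sum_ex_e^{\rm bk}(w_e-\mu_e).$$
By (7), the last sum has expectation at most $O(\varepsilon M)$, which gives (ii).

Hoeffding's inequality and a union bound over the $2\lg n+1$ possible values of $N_e$ give
$$\mathbb P(l_e>\mu_e)\le n^{-49}.\tag{8}$$
If $n\ge K^{0.05}$, take $w=l$ and run the solver once. There are at most $n^{40}$ edges, so (7) holds, and (iii) follows from (5).

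From now on assume $n<K^{0.05}$. The lower indices can no longer all be trusted, so the players verify some of them.

**Pilot sample.** Each owner puts each of her edges in a set $S$ independently with probability $K^{-1/2}$. For $K$ rounds she pulls a uniformly random one of her edges in $S$, or any arm if she has none. For $e\in S$, let $\tilde\mu_e$ be the mean of the collision-free samples, and set $w_e=\lfloor(\tilde\mu_e-\varepsilon)^+\rfloor_\varepsilon$. Set $w_e=0$ for edges outside $S$ or without samples.

Let $\mathcal G$ be the event that both of the following hold.

1. Every $e\in S$ has $\mu_e-3\varepsilon\le w_e\le\mu_e$.
2. For every possible output $y$ of the solver, the set $V(y)=\{e:\mu_e>y_e+3\varepsilon\}$ meets $S$ or has at most $MK^{0.6}$ elements.

We claim that $\mathbb P(\mathcal G)\ge1-\varepsilon$. By Chernoff's bound, except with probability $\exp(-\Omega(\sqrt K))$, each row has between $\sqrt K/2$ and $2\sqrt K$ edges of $S$, and each column has at most $2\sqrt K$. In that case each edge of $S$ is sampled in each round with probability at least
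$$\frac1{2\sqrt K}\big(1-2/\sqrt K\big)^{2\sqrt K}=\Omega(K^{-1/2}).$$
Chernoff's and Hoeffding's bounds then give the first condition, except with probability $O(K^2)\exp(-\Omega(\sqrt K/n^2))$.

For the second condition, $u$ and $p$ lie on a grid in $[0,3]$ with $K^{O(1)}$ points, and $p$ has at most $2M$ nonzero entries. So $y$ ranges over a fixed set of size $K^{O(M)}$. A given set of more than $MK^{0.6}$ edges misses $S$ with probability at most $\exp(-MK^{0.1})$. A union bound proves the claim.

**Passes.** The player of rank 1 broadcasts a uniform $R\in[n]$. In each of $R$ passes the solver is run with the current $w$, and the output of the last pass is used.

An edge is *flagged* in a pass if $l_e>y_e+5\varepsilon$. Between passes, the holders tell the owners which edges are flagged, using one bit per edge. The owners test these edges as described below and report, again with one bit per edge, which ones were *confirmed*. A confirmed edge gets $w_e=l_e$. By (5), bulk values only increase, and a confirmed edge is never flagged again.

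Call an edge *false* if $l_e>\mu_e+2\varepsilon$. By (8), the expected number of false edges is at most $MKn^{-49}$. A flagged edge that is not false belongs to $V(y)$. On $\mathcal G$, inequality (5) shows that $V(y)$ misses $S$. So on $\mathcal G$, each pass flags at most $MK^{0.6}$ edges that are not false.

**Tests.** A test of $e$ draws fresh samples. It rejects as soon as it has at least $n^3$ samples and their mean is below $l_e-\varepsilon$. It confirms if it has not rejected after $J=\lceil n^3\ln K\rceil$ samples. Hoeffding's inequality gives three facts.

- If $l_e\le\mu_e$, the test rejects with probability at most $\sum_{j\ge n^3}\exp(-2j\varepsilon^2)\le\varepsilon$.
- If $e$ is false, the expected number of samples is at most $2n^3$.
- If $e$ is false, the test confirms with probability at most $K^{-2n}$.

There are at most $nMK$ tests, so the last fact and $\mathbb P(\mathcal G)\ge1-\varepsilon$ give (7).

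The tests share a window of $2W$ steps, where $W=\lceil K/n\rceil\ge J$ and a step has two rounds. Idle players pull arm 1, and edges on other arms are tested. A second window, with arm 2 for idle players, handles the edges on arm 1.

Each flagged edge draws an independent uniform starting step in $[W]$. If its owner is idle then and has no other start in that step, she pulls the arm in the first round of the step. On a collision she abandons the test and becomes idle at once. Otherwise she stays on the arm until the test ends, using only second rounds as samples. Newcomers leave after a first round, so these samples are collision-free.

Fix a flagged edge $e^\star$ and consider the window with $e^\star$ removed. Call a step *bad* if a flagged edge in the same row or column starts or is under test in that step. The starting step of $e^\star$ is independent of this process, and the two processes agree before that step. If the step is not bad, the test of $e^\star$ is carried out.

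A false edge creates at most $2n^3$ bad steps in expectation, and any other edge creates at most $J$. Each edge shares a row or column with at most two edges of $\pi^\star$. Thus, in one pass, the expected number of flagged edges of $\pi^\star$ that are not tested is at most
$$M\,\mathbb P(\mathcal G^c)+\frac2W\big(2n^3MKn^{-49}+JMK^{0.6}\big)=O(\varepsilon M),$$
where we used $n^5\le K^{1/4}$. By (8) and the first fact about tests, the expected number that are tested and rejected is also $O(\varepsilon M)$.

**Proof of (iii).** Imagine that all $n$ passes are run, each followed by its tests. Every edge of $\pi^\star$ is confirmed at most once. So the expected total number of flags on $\pi^\star$ is at most $M+n\cdot O(\varepsilon M)=O(M)$. As $R$ is uniform and independent of this process, pass $R$ flags $O(\varepsilon M)$ edges of $\pi^\star$ in expectation. Since $y\ge0$, we have $(l_e-y_e)^+\le5\varepsilon+\mathbf 1\{e\text{ is flagged}\}$, and (iii) follows.

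**Cost.** The pilot and all windows take $O(K)$ rounds. The flags and replies take $O(nB^2)=O(Kn^{3/2})$ communication rounds. Their expected number of knocks is at most
$$2n\big(MK^{0.6}+MKn^{-49}+\varepsilon MK\big)=O(MK).$$
So Plan is cheap, and Lemma 3 is proved. ∎

## Appendix C. Description of Schedule and Proof of Lemma 4

**Hosts.** Each arm is assigned a player, its *host*, who makes its decisions. Hosts are chosen so that none has too many tokens.

First, an owner with more than $2L$ tokens discards them all. Split the arms into consecutive intervals of size at most $\lceil K/M\rceil$, each managed by a different player. The owners send their counts to these managers. If an arm still has more than $2L$ tokens, they are all discarded. For every token discarded so far, the bound in Lemma 4 exceeds one.

Let $d'_k$ be the remaining number of tokens at arm $k$, and put $\omega_k=d_k'/L+M/K$. Then $0<\omega_k\le3$ and $\sum_k\omega_k\le3M$. The host of $k$ is the player of rank
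$$\big\lceil(\omega_1+\dots+\omega_k)/3\big\rceil .$$
The arms of one host have total weight at most $6$, so she has at most $6K/M$ arms and $6L$ tokens.

The managers compute the prefix sums along a tree. Host ranks increase by zero or one from an arm to the next. So two bits per arm tell every player who the hosts are and which arms lost their tokens. The owners then send their counts to the hosts. All these steps are short.

The owner and the host of a token are its *ends*. Both know its name, which consists of its edge and a serial number. Each player is an end of at most $8L$ tokens.

The player of rank 1 now broadcasts $1+\lg n$ independent hash functions on token names. Each is a random polynomial of degree at most two over a binary field of size $(Kn)^{O(1)}$, truncated to the required number of bits. Its values are uniform and 3-wise independent. This step is short.

**Channels.** Use $\lg n$ of the functions with range $[32L]$. A token is *clean* for a function if no other token sharing an end with it has the same hash value. This has probability at least $1/2$ for each function.

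A *frame* has two communication rounds for each function and each value. The first is for knocks by owners and the second for knocks by hosts. In a trial frame, a player who is an end of exactly one token with the current value knocks at that token's other end. She stays home in the other round, when only that other end can knock on her. Both ends therefore learn whether the token is clean.

A token that is never clean is discarded, which has probability at most $\varepsilon$. Every other token uses the rounds of its first clean function to carry one bit in each direction per frame, without interference. A token whose two ends coincide needs no channel. A frame lasts $O(L\lg n)$ rounds.

**Groups.** Let $D=\min\{L,n^2\}$. The remaining hash function divides the tokens into $L/D$ groups. A vertex with more than $D$ tokens in a group keeps a uniformly random set of $D$ of them. One frame announces these decisions, and a token is discarded unless both of its vertices keep it.

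Fix a token at $v$, and condition on its group. Among the tokens left when hosts were chosen, let $X$ count the others at $v$ in that group. Then $v$ rejects the token with probability at most $\mathbb E(X+1-D)^+/D$. If $D=L$, this is at most $(d_v/L-1)^+$. Otherwise $D=n^2$, and $X$ has mean at most $Dd_v/L$ and variance at most $2D$. The probability is then at most $(d_v/L-1)^++O(\varepsilon)$.

**Halving.** We have $L/D$ classes of tokens, each of maximum degree at most $D$. We split every class in two, halving the degree bound, and repeat this $\lg D$ times. The resulting $L$ classes are the slots.

In one split, each vertex pairs up its tokens within each class, leaving at most one unpaired. Join paired tokens to form a graph. A token has at most one partner at its player and one at its arm, so the graph consists of paths and even cycles.

Put $\rho=n\lg n$. Each token draws an independent uniform label in $[\rho^3]$ and sends it to its partners. For $\rho$ steps, a token forwards the largest label it has seen whenever that value increases. Its *color* is the parity of the step at which it first saw its final maximum. This is the parity of its distance to a nearest largest label within distance $\rho$. Partners then exchange colors, and both are discarded if their colors agree. If a vertex had degree at most $d$ in the class, with $d$ even, it now has at most $d/2$ tokens of each color.

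Consider two partners. The union of their balls of radius $\rho$ has at most $2\rho+2$ tokens, so it contains a repeated label with probability $O(1/\rho)$. Suppose its labels are distinct and the largest lies in both balls. The graph is bipartite, so the two distances to that label differ by one, and the colors differ. At most two tokens lie in only one ball, and if any does, the union has more than $\rho$ tokens. So the colors agree with probability $O(1/\rho)$. Over all splits, a token is discarded with probability $O(\lg D/\rho)=O(\varepsilon)$. Adding up the discard probabilities gives the bound in the lemma.

**Cost.** Each token is simulated by its owner. Hosts relay messages between partners at an arm, and both ends are told all colors and discards. One step takes $O(\lg n)$ frames, so all splits take $O(Ln\lg^4n)=O(\tau)$ rounds.

At step $j$, a token's ball gains at most two tokens, and if it gains any it has at least $j+1$. Its maximum therefore increases with probability at most $2/(j+1)$. A token thus sends $O(\lg n)$ messages per split in expectation, each of $O(\lg n)$ bits, and silence requires no knocks. The expected number of knocks, including the trial frame, is $O(ML\lg^3n)$. Since $\varepsilon\tau=Ln^{1/3}$, Schedule is cheap. ∎

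## Appendix D. Proofs of Auxiliary Lemmas for Theorem 5

Here $N$ ranges over the powers of two in $[n,n^3]$. Integrating Hoeffding's inequality gives, for $a\ge0$,
$$\mathbb E\big(|\hat\mu_{e,N}-\mu_e|-a\big)^+\le2N^{-1/2}\exp(-2Na^2).\tag{9}$$

### D.1 Proof of Lemma 6

Let $\theta_N=(\hat\mu_{e,N}-\mu_e+b_n(N)-\varepsilon)^+$, so that $h_e-\mu_e\le2\varepsilon+\theta_{N_e}$. Let $X_i$ be the number of samples recorded from probe tokens of $e$ in batch $i$. By (★), a token is kept with probability at least $1/2$. Each of its pulls is collision-free with probability at least $1/3$. So, given the history up to the computation of $x$, the mean of $X_i$ is at least $\tau x_e^{\rm pr}/6$.

There are no probes when $N_e=n^3$. Fix $N<n^3$, and consider the batches of the phase that start with $N_e=N$. The value $\theta_N$ is determined before each of them. All but the last of these batches record fewer than $N$ samples in total. The last records at most $sq_e\le8N+s$ probe samples. Therefore
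$$\mathbb E\sum_i\tau x_e^{\rm pr}\,\theta_N\mathbf 1\{N_e=N\}\le6\,\mathbb E\sum_iX_i\theta_N\mathbf 1\{N_e=N\}\le6(9N+s)\,\mathbb E\theta_N .$$

For $N\le8n^2$, (9) gives $\mathbb E\theta_N\le b_n(N)+2N^{-1/2}=O(b_n(N))$. The geometric sums $\sum Nb_n(N)$ and $s\sum b_n(N)$ over $n\le N\le8n^2$ are both $O(n)$.

For $N>8n^2$, we have $b_n(N)\le\varepsilon/4$, so (9) gives $\mathbb E\theta_N\le2N^{-1/2}\exp(-N/n^2)$. These values of $N$ also contribute $O(n)$. ∎

### D.2 Proof of Lemma 7

The idea is that an optimal edge whose price is below its index has its sample size doubled. This can happen in only a small fraction of the batches. In the other batches the price tends to exceed the mean, and this surplus pays for the deficits of the next phase.

Fix $e\in\pi^\star$ and put $g=\mu_e-\max\{y_e,l_e\}\le1$. Then $\mu_e-y_e=g+(l_e-y_e)^+$. By Lemma 3(iii), it suffices to show $\mathbb E\sum_i\tau_ig\le O(K\bar n)$.

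In phase $n$, let
$$Z=\max_N\big(|\hat\mu_{e,N}-\mu_e|-b_n(N)/2\big)^+.$$
Writing $n^2/N=2^j$ in (9) gives
$$\mathbb EZ\le\frac2n\sum_{j\in\mathbb Z}2^{j/2}\exp(-2^{j/3}/2)=O(\varepsilon).$$
Write $b=b_n(N_e)$. In every batch,
$$g\le\mu_e-l_e\le Z+b/2+5\sqrt{\ln n/N_e}+\varepsilon.\tag{10}$$

Call a batch *active* if $h_e>y_e$ and $N_e<n^3$. In an inactive batch,
$$g\le Z+3\varepsilon-b/2.\tag{11}$$
Indeed, if $h_e\le y_e$, then $g\le\mu_e-h_e\le Z-b/2$. If $N_e=n^3$, then $b$ and $5\sqrt{\ln n/N_e}$ are at most $\varepsilon$, and (11) follows from (10).

In an active batch, (10) and $N_e^{-1/2}\le b+\varepsilon$ give
$$g\le Z+6\sqrt{\ln n}\,(b+\varepsilon).\tag{12}$$
In such a batch the edge gets $q_e$ probe tokens, by Lemma 3(i) and (iv). By (★) and Markov's inequality, at least half are kept with probability $1-O(\varepsilon)$. They provide at least $4N_e$ pulls. At least $N_e$ of these are collision-free, except with probability $\exp(-N_e/18)=O(\varepsilon)$.

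So an active batch at least doubles $N_e$ with conditional probability $1-O(\varepsilon)$. At most $2\lg n$ batches of the phase can do so. The number $F$ of other active batches satisfies $\mathbb EF=O(\varepsilon A)$.

Let $\beta_n$ and $\beta_n'$ be the values of $b$ in the first and last batches of phase $n$. Then $\beta_n'\le b\le\beta_n\le1$ throughout the phase. Use (11) in inactive batches, (12) in active batches that double $N_e$, and $g\le1$ in the rest. This gives
$$\sum_ig\le A(Z+3\varepsilon)+12(\lg n)^{3/2}(\beta_n+\varepsilon)+F-\tfrac12\beta_n'(A-2\lg n-F).$$
For $n_0$ large, $12(\lg n)^{3/2}\le A/512$ and $2\lg n\le A/2$. Multiplying by $\tau$ and taking expectations, phase $n$ contributes at most
$$O(Kn)+\bar Kn^2\,\mathbb E\big[\beta_n/512-\beta_n'/4\big].$$

The count $N_e$ never decreases, and $b_{8n}=2b_n$. Hence $\beta_{8n}\le2\beta'_n$, and
$$(8n)^2\beta_{8n}/512\le n^2\beta_n'/4.$$
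The positive term of each phase is therefore cancelled by the negative term of the preceding one. The only exception is the first phase, whose positive term is at most $\bar Kn_0^2=O(K)$. The terms $O(Kn)$ add up to $O(K\bar n)$. ∎

## Appendix E. Proof of Theorem 1(b), Lower Bound

Let $M'=\min\{M,\lfloor K/2\rfloor\}\ge M/3$ and $\alpha=\frac1{16}\min\{1,\sqrt{K/T}\}$. Draw a uniform injection $\sigma:[M']\to[K]$. Rewards are independent Bernoulli variables, with mean $1/2+\alpha$ on the edges $(m,\sigma(m))$ and mean $1/2$ elsewhere. If $T_{m,k}$ counts the pulls of arm $k$ by player $m$, the regret is at least $\alpha\sum_{m\le M'}(T-T_{m,\sigma(m)})$.

Fix $m\le M'$ and condition on the other values of $\sigma$. Then $\sigma(m)$ is uniform on $K'=K-M'+1\ge\max\{2,K/2\}$ arms. Let $\mathbb E_k$ refer to $\sigma(m)=k$, and let $\mathbb E_0$ refer to the instance in which row $m$ is constant and equal to $1/2$. Since $\mathrm{kl}(1/2,1/2+\alpha)\le4\alpha^2$, the chain rule and Pinsker's inequality give
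$$\mathbb E_kT_{m,k}\le\mathbb E_0T_{m,k}+T\alpha\sqrt{2\,\mathbb E_0T_{m,k}} .$$
Averaging over $k$ and using concavity,
$$\mathbb ET_{m,\sigma(m)}\le T/K'+T\alpha\sqrt{2T/K'}\le5T/8 .$$
The regret averaged over $\sigma$ is thus at least $\frac38\alpha M'T\ge\frac1{128}M\min\{T,\sqrt{KT}\}$, and some $\sigma$ attains this value. ∎
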